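# REGION OF INTEREST TOMOGRAPHY WITH A NARROW MOVING BEAM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let an integrable function on $\mathbb R^n$, $n\ge2$, be piecewise constant in an open convex set $\Omega$. We prove that it is determined everywhere, among such functions, by its line integrals in an arbitrarily small neighborhood of a continuous family of lines through $\Omega$, one in each direction. No point has to be seen from all directions. In the plane we obtain an exact criterion for compact scans with one detector interval per direction: data near the scan determine the compactly supported functions that are piecewise constant near a compact convex set if and only if every beam touches that set. For compactly supported planar functions that are piecewise analytic in $\Omega$, data near the continuous family determine the integrals over almost all lines meeting $\Omega$.

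## 1. INTRODUCTION

In *region of interest (ROI) tomography* one measures the integrals $Rf(\ell)$ of a density $f$ over the lines $\ell$ that meet an open set $\Omega$. These data have a large null space (Example 2.1), so uniqueness requires prior information. Klann, Quinto and Ramlau [11, Theorem 2.2] proved that ROI data determine a compactly supported $f\in L^1(\mathbb R^2)$ everywhere if $f$ is piecewise constant (PC) in $\Omega$. This means that

$$f=\sum_{j=1}^J g_j\chi_{E_j} \tag{1.1}$$

in $\Omega$, with constants $g_j$ and sets $E_j$ with piecewise smooth boundary.

We show that, for convex $\Omega$, almost all of these data can be discarded. For each direction choose one line through $\Omega$, depending continuously on the direction, and measure an arbitrarily narrow beam around it. These measurements still determine $f$ everywhere, in every dimension $n\ge2$ and for every integrable $f$ that is PC in $\Omega$ (Corollary 2.4). The beams need not have a common point. In Example 2.7 each point of the plane is seen only from an arbitrarily small set of angles.

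Two exact criteria follow for compactly supported functions in the plane.

- For a compact scan with one detector interval per direction, a PC prior near a compact convex set gives uniqueness from data near the scan exactly when every beam touches that set (Theorem 2.5).
- If the $g_j$ in (1.1) are only real analytic, the narrow beams have the same null functions as the full ROI data. A theorem of Hägg then tells exactly when uniqueness holds (Corollary 2.6).

We briefly review the literature. Null functions for ROI data are classical [14, VI.4]. Uniqueness when $f$ is known on part of the ROI was obtained by analytic continuation of a Hilbert transform [3, 17]. In [17] the ROI may be scanned over a limited angle, but the known subregion is scanned over $180^\circ$. Piecewise constant and polynomial priors were treated in [16, 18], and stability for polynomial priors in [10].

Besides [11], the nearest results are those of Ilmavirta and Mönkkönen [8, 9] and of Hägg [6]. In [9] the prior is an arbitrary constant coefficient differential equation in $\Omega$, in any dimension. In [6] there is no prior in $\Omega$, and planar uniqueness is shown to fail exactly when an ellipse fits between $\Omega$ and a given convex set containing the support. The planar results in all these papers use every direction at some point. Our theorem removes that requirement. It contains [11, Theorem 2.2 and Corollary 2.5] and implies [9, Theorem 1.4].

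The proof uses several known ideas. The link between line integrals and Hilbert transforms along lines goes back to Gelfand and Graev [5] and underlies [3, 17]. The Hankel matrix argument in Lemma 4.1 is that of E. E. Levi's extension theorem [12]. Combining analytic wave front sets with Holmgren's theorem for Radon transforms is due to Boman and Quinto [2]; see also [1]. The new steps are a unique continuation property of the Hilbert transforms across the unknown edges of $f$, and a degree argument that forces these transforms to vanish.

Section 2 states the main theorem and derives its consequences. Section 3 associates a holomorphic function with a null function, and Section 4 studies it at the edges. Section 5 proves the main theorem, and Section 6 concludes.

## 2. UNIQUENESS AND NONUNIQUENESS FOR A MOVING BEAM

We begin with the standard null functions, which will show that our hypotheses are needed. In the plane we write $\omega=(\cos\theta,\sin\theta)$, $\omega^\perp=(-\sin\theta,\cos\theta)$ and $\ell(\omega,s)=\{x: x\cdot\omega=s\}$. Functions that agree almost everywhere are identified, "analytic" means real analytic, and ellipses are closed and solid.

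**Example 2.1** (cf. [11, Example 2.1], [6, Section 3]). Let $\varepsilon>0$, let $0\le\eta\in C_c^\infty((1,1+\varepsilon))$ be nonzero, and put

$$f(x)=-\frac1\pi\int_{\mathbb R}\eta'(|x|^2+t^2)\,dt,\qquad x\in\mathbb R^2 .$$

This smooth function is supported in $|x|^2<1+\varepsilon$, and polar coordinates give $Rf(\ell(\omega,s))=\eta(s^2)$. For $|x|<1$,

$$f(x)=-\frac1{2\pi}\int\eta(r)(r-|x|^2)^{-3/2}\,dr,$$

which is negative and analytic. After an affine change of variables, every ellipse $E$ has a nonzero smooth function, supported as close to $E$ as we like and analytic inside $E$, whose integral over each line meeting $E$ is zero.

**Definition 2.2.** Let $\Omega\subset\mathbb R^n$ be open, $n\geq 2$.

(i) A function is *piecewise analytic in $\Omega$* if each point of $\Omega$ is the center of a ball $B\subset\Omega$ on which (1.1) holds, with $g_j$ analytic in $B$ and $\mathcal H^{n-1}(B\cap\partial E_j)<\infty$. Here $\mathcal H^{n-1}$ is Hausdorff measure. The function is *PC*, or *piecewise polynomial*, if the $g_j$ can be taken to be constants, or polynomials.

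(ii) A *sweep through $\Omega$* is a family of lines $a(u)+\mathbb Rv(u)$, $u\in S^{n-1}$, where $a:S^{n-1}\to\Omega$ and $v:S^{n-1}\to S^{n-1}$ are continuous and

$$a(-u)=a(u),\qquad v(-u)=-v(u).$$

Each class in (i) is a vector space and contains the PC functions of [11]. If $v(u)=u$, a sweep has one line in each direction. If in addition $a$ is constant, it consists of all lines through one point.

**Theorem 2.3.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be open and convex, and let $U$ be an open set of lines containing a sweep through $\Omega$. Let $f\in L^1(\mathbb R^n)$ be piecewise analytic in $\Omega$, and assume $Rf=0$ almost everywhere on $U$. Then:*

*(a) $f$ is analytic in $\Omega$.*

*(b) If $P(\partial)f=0$ on a nonempty open subset of $\Omega$ for some polynomial $P\ne0$, then $f=0$ on $\mathbb R^n$.*

*(c) If $n=2$ and $f$ has compact support, then $Rf(\ell)=0$ for almost every line $\ell$ meeting $\Omega$.*

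The proof is given in Sections 3–5. We first draw the consequences.

**Corollary 2.4.** *Let $\Omega$ and $U$ be as in Theorem 2.3. If $f_1,f_2\in L^1(\mathbb R^n)$ are PC, or piecewise polynomial, in $\Omega$ and $Rf_1=Rf_2$ on $U$, then $f_1=f_2$ on $\mathbb R^n$.*

*Proof.* The difference is piecewise polynomial in $\Omega$, so it is a polynomial on some ball. Apply (b) with $P(\partial)$ a high power of $\partial_1$. $\square$

The edges of $f_1$ and $f_2$ are unknown and may differ. Theorem 2.2 of [11] is obtained by taking a disk in the ROI and a constant map $a$.

Call a compact set $\mathcal L$ of lines in the plane a *scan* if $I(\omega)=\{s:\ell(\omega,s)\in\mathcal L\}$ is an interval for every $\omega$. The interval may be a single point or empty.

**Theorem 2.5.** *Let $\mathcal L$ be a scan and let $K\subset\mathbb R^2$ be nonempty, compact and convex. The following are equivalent.*

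*(i) In every direction, some line of $\mathcal L$ meets $K$.*

*(ii) If a compactly supported $f\in L^1(\mathbb R^2)$ is PC in a neighborhood of $K$ and $Rf=0$ in a neighborhood of $\mathcal L$, then $f=0$.*

*Proof.* Assume (i). Let $f$ be PC in an open convex set $\Omega\supset K$, and let $Rf=0$ on an open set $U\supset\mathcal L$. For $\delta>0$ take a finite partition of unity $\{\varphi_i\}$ on $S^1$ by continuous even functions, with $\varphi_i$ supported within distance $\delta$ of a pair $\pm\omega_i$. Choose $x_i\in K$ with $x_i\cdot\omega_i\in I(\omega_i)$. Then

$$a_\delta(\omega)=\sum_i\varphi_i(\omega)x_i,\qquad v(\omega)=\omega^\perp$$

define a sweep through $\Omega$.

This sweep lies in $U$ when $\delta$ is small. Otherwise there are $\delta_k\to0$ and lines $\ell(\omega^k,a_{\delta_k}(\omega^k)\cdot\omega^k)\notin U$ converging to some $\ell(\omega^*,s^*)\notin U$. Since $\mathcal L$ is compact, the numbers $x_i\cdot\omega^k$ with $\varphi_i(\omega^k)>0$ are within $o(1)$ of $I(\omega^*)$, uniformly in $i$. So are their convex combinations, because $I(\omega^*)$ is an interval. Hence $s^*\in I(\omega^*)$, a contradiction. Corollary 2.4 now gives (ii).

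Suppose (i) fails, say for $\omega_0=(1,0)$. Choose an interval $[c-r,c+r]$, $r>0$, that contains $I(\omega_0)$ in its interior and misses the projection of $K$ onto the first axis. As $T\to\infty$, the interiors of the ellipses

$$E_T=\{(x_1-c)^2/r^2+x_2^2/T^2\le1\}$$

increase to a strip that meets every line of $\mathcal L$. By compactness, all lines of $\mathcal L$ meet the interior of one $E_T$. Since $E_T\cap K=\emptyset$, Example 2.1 gives a nonzero $f$ that vanishes near $K$ and has $Rf=0$ near $\mathcal L$. So (ii) fails. $\square$

For the next result we use Hägg's theorem [6, Theorem 1]. It states that, for open convex $\Omega,D\subset\mathbb R^2$, there is a nonzero $L^1$ function with compact support in $D$ and with $Rf=0$ on almost every line meeting $\Omega$ if and only if some ellipse $E$ satisfies $\overline\Omega\subset E\subset D$.

**Corollary 2.6.** *Let $\Omega,D\subset\mathbb R^2$ be open and convex. Let $U$ be an open set of lines, all meeting $\Omega$, that contains a sweep through $\Omega$. The data $Rf|_U$ are injective on the $L^1$ functions that have compact support in $D$ and are piecewise analytic in $\Omega$ if and only if no ellipse $E$ satisfies $\overline\Omega\subset E\subset D$.*

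*Proof.* By Theorem 2.3(c), a nonzero null function in this class is a null function for the full ROI data. Hägg's theorem then supplies the ellipse. Conversely, given $E$, the function in Example 2.1 is analytic in $\Omega$ and can be supported in $D$. $\square$

**Example 2.7.** Let $\Omega=\{|x|<2\}\subset\mathbb R^2$ and

$$U_\delta=\{\ell(\omega,s):|s-\cos3\theta|<\delta\}.$$

This set contains the sweep $a=(\cos3\theta)\,\omega$, $v=\omega^\perp$. So Corollary 2.4 applies for every $\delta>0$. With $z=x_1+ix_2$ and $\zeta=e^{2i\theta}$,

$$2\,|\cos3\theta-x\cdot\omega|=|\zeta^3-\bar z\zeta^2-z\zeta+1| .$$

A line through $x$ can therefore belong to $U_\delta$ only if $\zeta$ is within $(2\delta)^{1/3}$ of a root of this cubic. Thus every point is seen from a set of angles of measure $O(\delta^{1/3})$, uniformly in $x$. For small $\delta$, the set $U_\delta$ does not contain the ROI data of any region.

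*Remark 2.8.* The following examples explain the hypotheses.

1. The family must close up. Take the lines through $(1,0)$ with slope in $[0,\infty]$ and those through $(-1,0)$ with slope in $[-\infty,0]$. This arc of lines contains every direction, and all its lines meet the segment between the two points. Yet a small bump at $(0,1)$ is invisible to a neighborhood of the arc.
2. Convexity is needed in Theorem 2.5. Take all lines through the origin, and let $K$ be a circle surrounding the support of the radial function in Example 2.1.
3. "Piecewise analytic" cannot be replaced by "smooth" in Theorem 2.3. With $\Omega$ a large disk and $U$ the lines meeting the open unit disk, the same radial function violates all three conclusions.

*Remark 2.9.* Let $\Omega$ and $U$ be as in Theorem 2.3. Suppose $f$ is integrable or a compactly supported distribution, $P(\partial)f=0$ in all of $\Omega$ for some $P\neq0$, and $Rf=0$ on $U$. Then $f=0$, without any assumption of piecewise analyticity.

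Indeed, let $\varphi$ be a mollifier with small support. The integrable function $P(\partial)(f*\varphi)$ vanishes on a convex neighborhood of $a(S^{n-1})$, and its line integrals vanish near the sweep. It is zero by (b), and the Fourier transform gives $f=0$. A constant map $a$ gives [9, Theorem 1.4].

## 3. THE SETUP

From now on $f\in L^1(\mathbb R^n)$, and $Rf=0$ almost everywhere on an open set $U$ of lines. Define the open set

$$W=\{x+iy\in\mathbb C^n:\ y\ne0,\ x+\mathbb Ry\in U\}.$$

For a ball $B$ of radius $r$, Fubini's theorem gives

$$\int_{\mathbb R}\int_B|f(x+ty)|\,dx\,dt\le\frac{2r\|f\|_1}{|y|}. \tag{3.1}$$

**Lemma 3.1.** *There is a holomorphic function $\Phi$ on $W$ such that, for every $y$ and almost every $x$ with $x+iy\in W$,*

$$\Phi(x+iy)=\frac1{2\pi i}\int_{\mathbb R}\frac{f(x+ty)}{t-i}\,dt. \tag{3.2}$$

*For every $v\neq0$ and almost every $x$ with $x+\mathbb Rv\in U$,*

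$$\Phi(x+wv)=\pm\frac1{2\pi i}\int_{\mathbb R}\frac{f(x+tv)}{t-w}\,dt\qquad\text{for }\pm\operatorname{Im}w>0. \tag{3.3}$$

*Proof.* Let $\Phi_T$ be the right side of (3.2) with the integral restricted to $|t|<T$. Since $1+it=i(t-i)$,

$$(\partial_{x_j}+i\partial_{y_j})\Phi_T=\frac1{2\pi}\,\partial_{x_j}\int_{-T}^Tf(x+ty)\,dt$$

in the sense of distributions. By (3.1) we may let $T\to\infty$, and the right side tends to zero on $W$. So $\Phi_\infty$ satisfies the Cauchy–Riemann equations on $W$ and agrees almost everywhere with a holomorphic function $\Phi$.

The map $y\mapsto\Phi_T(\cdot+iy)$ is continuous into $L^1$. By (3.1), the $L^1(B)$ norm of $(\Phi_\infty-\Phi_T)(\cdot+iy)$ is $O(1/(T|y|))$. Hence $y\mapsto\Phi_\infty(\cdot+iy)$ is continuous into $L^1_{\rm loc}$ for $y\neq0$, and (3.2) holds for every $y$.

A change of variable in (3.2) gives (3.3) for almost every $(x,w)$. Both sides of (3.3) are continuous in nonreal $w$, which proves the last assertion. $\square$

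A pair $(B,C)$, consisting of an open ball and a nonempty open convex cone in $\mathbb R^n$, is *admissible* if $B+iC\subset W$. Then $(B,-C)$ is admissible too. Whenever $x+\mathbb Rv\in U$, there is an admissible pair with $x\in B$ and $v\in C$.

**Lemma 3.2.** *If $(B,C)$ is admissible, then the limit $\Phi_C=\lim_{y\to0,\,y\in C}\Phi(\cdot+iy)$ exists in $\mathcal D'(B)$, and*

$$\Phi_C+\Phi_{-C}=f\quad\text{in }B. \tag{3.4}$$

*Proof.* Split (3.2) at $|t|=1/|y|$ and use (3.1) on the tail. This gives $\int_B|\Phi(x+iy)|\,dx=O(\log(1/|y|))$ as $y\to0$.

For $\varphi\in C_c^\infty(B)$ let $m(y)=\int\Phi(x+iy)\varphi(x)\,dx$. Then

$$\nabla m(y)=-i\int\Phi(x+iy)\nabla\varphi(x)\,dx=O(\log(1/|y|)).$$

Integrating along segments in $C$, we get $|m(y)-m(y')|=O(\varepsilon\log(1/\varepsilon))$ for $|y|,|y'|\le\varepsilon$. So the limit exists. Finally,

$$\Phi(x+iy)+\Phi(x-iy)=\frac1\pi\int_{\mathbb R}\frac{f(x+ty)}{1+t^2}\,dt,$$

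and the right side tends to $f$ in $L^1$. $\square$

We define

$$h_C=\Phi_C-\Phi_{-C}.$$

This distribution plays the role of the Hilbert transform of $f$ along the directions in $C$. Clearly $h_{-C}=-h_C$. If $(B,C)$ and $(B',C')$ are admissible and $C\cap C'\ne\emptyset$, then $h_C=h_{C'}$ on $B\cap B'$.

We will use the **edge-of-the-wedge theorem** [15] in the following form. Let $V\subset\mathbb R^n$ be open, and let $F_\pm$ be holomorphic on $\{x\pm iy: x\in V,\ y\in C,\ |y|<\varepsilon\}$. If $F_+$ and $F_-$ have the same limit in $\mathcal D'(V)$ as $y\to0$, then they have a common holomorphic extension to a complex neighborhood of $V$.

## 4. CONTINUATION ACROSS THE EDGES

In this section we also assume that $f$ is piecewise analytic in $\Omega$ and that each point of $\Omega$ lies on a line of $U$. Call $x\in\Omega$ *simple* if near $x$

$$f=g+q\,\chi_{\{\rho<0\}}, \tag{4.1}$$

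where $g,q,\rho$ are analytic, $\rho$ is real, $\rho(x)=0$ and $d\rho(x)\ne0$. We allow $q=0$, so points where $f$ is analytic are simple. The set $N$ of points that are not simple is closed in $\Omega$.

We assumed no smoothness of the edges. The first lemma shows that the vanishing data force them to be analytic.

**Lemma 4.1.** $\mathcal H^{n-1}(N)=0$.

*Proof.* We work near a point of $\Omega$, which we take to be $0$. Choose an admissible pair $(B,C)$ with $B\subset\Omega$ centered at $0$. Make $B$ so small that (1.1) holds on it and the $g_j$ are holomorphic in the complex ball $B^{\mathbb C}$ with the same center and radius.

The set $\Sigma=B\cap\bigcup_j\partial E_j$ is closed in $B$ and nowhere dense. So there is $v\in C$ with $\pm v\in B\setminus\Sigma$. After a real linear change of coordinates, write $z=(z',w)\in\mathbb C^{n-1}\times\mathbb C$ with $v=(0,1)$.

*Step 1: a function holomorphic near a circle.* The $J$ equations $\sum_{k=0}^Jc_k\partial_w^kg_j=0$ in $J+1$ unknowns have a nonzero solution $(c_k)$ holomorphic in $B^{\mathbb C}$: solve over the field of fractions and clear denominators. Put $Q=\sum_kc_k\partial_w^k$, and let $c_*$ be its highest nonzero coefficient. Define

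$$F=\pm Q\Phi\quad\text{on }(B\pm iC)\cap B^{\mathbb C}.$$

By (3.4), the two boundary values of $F$ differ by $Qf$, which vanishes on $B\setminus\Sigma$. By the edge-of-the-wedge theorem, $F$ extends holomorphically across the points $(0,\pm1)$. The rest of the circle $\{0\}\times\{|w|=1\}$ lies in the two wedges.

Hence $F$ is holomorphic on $\Delta'\times\{1-\delta<|w|<1+\delta\}$ for some polydisc $\Delta'$ about $0$ and some $\delta>0$. Put $\Delta=\{|w|<1+\delta\}$. We may assume that $\Delta'\times\Delta$ is relatively compact in $B^{\mathbb C}$.

*Step 2: extension on almost every disc.* For almost every real $x'\in\Delta'$, the segment $\{x'\}\times[-1-\delta,1+\delta]$ meets $\Sigma$ in a finite set, because $\mathcal H^{n-1}(\Sigma)<\infty$ [13, Theorem 7.7]. We may also assume that (1.1) holds almost everywhere on this segment and that (3.3) holds on its line.

Let $f_{x'}$ be the restriction of $f$ to the segment, extended by zero along the line. The distribution $Qf_{x'}$ is supported in a finite set, so its Cauchy transform is rational. By (3.3), $F(x',\cdot)$ differs from this Cauchy transform by a function holomorphic in $\Delta$. Here we use that the Cauchy transform commutes with differentiation and that $(c_k(x',w)-c_k(x',t))/(t-w)$ is holomorphic.

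Thus $F(x',\cdot)$ is meromorphic in $\Delta$ with finitely many poles. For some $d$, it has at most $d$ poles, counted with multiplicity, for all $x'$ in a set $A\subset\mathbb R^{n-1}$ of positive outer measure.

*Step 3: Levi's argument.* The functions

$$\mu_k(z')=\oint_{|w|=1}w^kF(z',w)\,dw,\qquad k\ge0,$$

are holomorphic in $\Delta'$. For $x'\in A$, a nonzero polynomial of degree at most $d$ cancels the poles of $F(x',\cdot)$. So the matrix $(\mu_{k+j}(x'))_{k\ge0,\ 0\le j\le d}$ has rank at most $d$. Its minors of order $d+1$ vanish on $A$, and therefore on $\Delta'$.

Hence there are holomorphic functions $b_0,\dots,b_d$ on $\Delta'$, not all zero, with $\sum_jb_j\mu_{k+j}=0$ for all $k\ge0$. Put $b=\sum_jb_j(z')w^j$. The Laurent series of $bF$ in $w$ has no negative powers, so $bF$ extends to a holomorphic function $G$ on $\Delta'\times\Delta$. By the identity theorem,

$$\pm\, b\,Q\Phi=G\quad\text{on the convex sets }(\Delta'\times\Delta)\cap(B\pm iC). \tag{4.2}$$

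*Step 4: the edges.* Put $\beta=bc_*$, and let $(x',t)\in\Delta'\times\Delta$ be a real point where $\beta\ne0$. On a small polydisc about this point, (4.2) is a nonsingular linear ordinary differential equation in $w$, holomorphic in the parameter $z'$. Solve it with the initial data of $\Phi$ at $w=t\pm i\varepsilon$, for small $\varepsilon$ and $z'$ near $x'$. This extends $\Phi$ from either wedge to a full neighborhood of $(x',t)$. By (3.4), $f$ is analytic at that point.

Near $0$, replace $\beta$ by its square-free part, which has the same zeros. Then $\{\beta=0,\ d\beta=0\}$ has complex dimension at most $n-2$. It is a countable union of holomorphic graphs over at most $n-2$ of the coordinates, so its real points form an $\mathcal H^{n-1}$-null set.

At any other real zero of $\beta$, let $\rho$ be $\operatorname{Re}\beta$ or $\operatorname{Im}\beta$, chosen so that $d\rho\ne0$. Take a small neighborhood in which the two sides $\{\pm\rho>0\}$ are connected. On each side $f$ is analytic. It equals a fixed sum of some of the $g_j$ on an open subset of that side, and hence on the whole side. So the point is simple. $\square$

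A relatively closed $\mathcal H^{n-1}$-null set does not disconnect a ball, since almost every line in any given direction misses it. Thus $B\setminus N$ is connected for every ball $B\subset\Omega$.

**Lemma 4.2.** *Let $(B,C)$ and $(B,C')$ be admissible, with $B\subset\Omega$.*

*(i) If $h_C=h_{C'}$ on a nonempty open subset of $B$, then $h_C=h_{C'}$ on $B\setminus N$.*

*(ii) If $h_C=0$ near a point of $B\setminus N$, then $f$ is analytic at that point.*

*Proof.* Let $x_0\in B\setminus N$, and write $f$ as in (4.1). We claim that near $x_0$

$$h_C=\pm\frac{q}{\pi i}\log|\rho|+\text{(an analytic function)}. \tag{4.3}$$

Since $C$ is open, there is $v\in C$ with $\partial_v\rho(x_0)\ne0$. Replacing $C$ by $-C$ only changes the sign of $h_C$, so assume $\partial_v\rho(x_0)>0$. For $x$ near $x_0$ and small $y$ in a narrow cone about $v$, Taylor's formula gives

$$\pm\operatorname{Im}\rho(x\pm iy)\ge c|y|,\qquad|\rho(x\pm iy)|\ge c|\rho(x)|$$

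with $c>0$. By dominated convergence, the principal logarithm $\log\rho(x\pm iy)$ tends to $\log|\rho|\pm\pi i\chi_{\{\rho<0\}}$ in $L^1_{\rm loc}$. On the two narrow wedges put

$$F_+=\Phi-g-\frac q{2\pi i}\log\rho,\qquad F_-=-\Phi-\frac q{2\pi i}\log\rho .$$

Their boundary values agree, by (3.4) and (4.1). By the edge-of-the-wedge theorem they are analytic. Their sum is $h_C-g-\frac q{\pi i}\log|\rho|$, which proves (4.3).

Next take analytic coordinates in a small box about $x_0$, with last coordinate $\rho$. Suppose that $k_1\log|\rho|+k_2$ vanishes on a nonempty open subset of the box, where $k_1,k_2$ are analytic in the box. Then it vanishes on one whole side of $\{\rho=0\}$. The function $\log|t|$ does not agree on a one-sided neighborhood of $0$ with a function meromorphic at $0$. Restricting to the coordinate lines, we get $k_1=0$, and then $k_2=0$.

Applied to $h_C$, this gives $q=0$ and proves (ii). Applied to $h_C-h_{C'}$, it shows that the points near which $h_C=h_{C'}$ form a closed subset of $B\setminus N$. This subset is also open and nonempty, and $B\setminus N$ is connected. This proves (i). $\square$

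## 5. PROOF OF THE MAIN THEOREM

Let $(a,v)$ be a sweep through the open convex set $\Omega$, and put

$$e(u,t)=a(u)+tv(u),\qquad Y=\{(u,t)\in S^{n-1}\times\mathbb R: e(u,t)\in\Omega\}.$$

Then $e(-u,-t)=e(u,t)$. By convexity, the fiber of $Y$ over each $u$ is an interval containing $0$. Hence $Y$ is connected.

We use the mod 2 degree of proper continuous maps between connected $n$-manifolds [4, VIII.4]. It is invariant under proper homotopy, can be computed over any point of the target, and is additive over disjoint compact pieces of the fiber.

**Lemma 5.1.** *(i) The lines of the sweep cover $\mathbb R^n$.*

*(ii) Let $\mathcal S$ be a Hausdorff space and $p:\mathcal S\to\Omega$ a local homeomorphism. Let $\sigma:Y\to\mathcal S$ be continuous, with $p\circ\sigma=e$ and $\sigma(-u,-t)=\sigma(u,t)$. Then $\sigma=\lambda\circ e$ for a continuous map $\lambda:\Omega\to\mathcal S$.*

*Proof.* The map $e$ induces a proper map from the $n$-manifold $(S^{n-1}\times\mathbb R)/\pm$ to $\mathbb R^n$. Shrinking $a$ to $0$ is a proper homotopy to the map $(u,t)\mapsto tv(u)$. Over $\mathbb R^n\setminus\{0\}$, this last map is $v\times\mathrm{id}$ on $S^{n-1}\times(0,\infty)$. By Borsuk's theorem, the odd map $v$ has odd degree. So $e$ has mod 2 degree one and is onto. This proves (i).

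The restriction $e:Y/\pm\to\Omega$ is also proper and of degree one. Regard $\sigma$ as a map on $Y/\pm$, and replace $\mathcal S$ by the component containing its image. Then $\mathcal S$ is a connected Hausdorff $n$-manifold; it is second countable by the Poincaré–Volterra theorem. The map $\sigma$ is proper, because for compact $L\subset\mathcal S$ the set $\sigma^{-1}(L)$ is closed in $e^{-1}(p(L))$.

Fix $x\in\Omega$. The compact set $\sigma(e^{-1}(x))$ lies in a discrete fiber of $p$, so it consists of finitely many points, say $r$. Additivity gives

$$1=\deg e=r\deg\sigma\pmod 2 .$$

Hence $\deg\sigma=1$, and $\sigma$ is onto. It follows that $p^{-1}(L)=\sigma(e^{-1}(L))$ is compact for every compact $L\subset\Omega$. So $p$ is a proper local homeomorphism, and thus a covering map. Since $\Omega$ is simply connected, $p$ is a homeomorphism. Take $\lambda=p^{-1}$. $\square$

*Proof of Theorem 2.3.* By Lemma 5.1(i), the results of Section 4 apply. We first show that the Hilbert transforms along the sweep vanish in $\Omega$.

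Let $\mathcal G$ be the set of germs $[h_C]_x$, where $(B,C)$ is admissible and $x\in B\subset\Omega$. Two germs at $x$ are identified if the distributions agree on $V\setminus N$ for some neighborhood $V$ of $x$. Give $\mathcal G$ the topology generated by the sets $\{[h_C]_x:x\in B\}$. The projection to $\Omega$ is then a local homeomorphism.

By Lemma 4.2(i), two of these sets over the same ball are either equal or disjoint. So $\mathcal G$ is Hausdorff. Change of sign is a continuous involution of $\mathcal G$, because $-h_C=h_{-C}$.

For $(u,t)\in Y$ define $\psi(u,t)=[h_C]_{e(u,t)}$, using any admissible pair with $e(u,t)\in B\subset\Omega$ and $v(u)\in C$. This is well defined and continuous, and

$$\psi(-u,-t)=-\psi(u,t). \tag{5.1}$$

The maps $\psi$ and $-\psi$ are both lifts of $e$, so the set where they agree is open and closed in $Y$. Thus $\psi$ is either everywhere zero or nowhere zero.

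Suppose it is nowhere zero. Let $\mathcal G^*\subset\mathcal G$ be the open set of nonzero germs, and let $\mathcal S=\mathcal G^*/\pm$. The space $\mathcal S$ is Hausdorff, its projection to $\Omega$ is a local homeomorphism, and $\mathcal G^*\to\mathcal S$ is a double cover.

By (5.1) and Lemma 5.1(ii), the class of $\psi$ in $\mathcal S$ equals $\lambda\circ e$ for a continuous $\lambda:\Omega\to\mathcal S$. Since $\Omega$ is simply connected, $\lambda$ lifts to $\tilde\lambda:\Omega\to\mathcal G^*$. Then $\psi=\pm\tilde\lambda\circ e$, with a constant sign because $Y$ is connected. This gives $\psi(-u,-t)=\psi(u,t)$, contradicting (5.1). Therefore

$$\psi=0\quad\text{on }Y. \tag{5.2}$$

*Part (a).* Every point of $\Omega$ has the form $e(u,t)$. So (5.2) and Lemma 4.2(ii) show that $f$ is analytic on $\Omega\setminus N$. In a ball $B$ where (1.1) holds, $f$ equals a fixed sum of some of the $g_j$ on an open subset. It then equals that sum on the connected set $B\setminus N$, and so almost everywhere in $B$. Thus $f$ is analytic in $\Omega$, and $N=\emptyset$.

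*Part (b).* By (a), $P(\partial)f=0$ throughout $\Omega$. Let $W_0$ be the component of $W$ that contains the connected set

$$\{a(u)+wv(u):u\in S^{n-1},\ \operatorname{Im}w>0\}.$$

If $(B,C)$ is admissible with $e(u,t)\in B$ and $v(u)\in C$, then both wedges $B\pm iC$ lie in $W_0$. Indeed, they are connected and contain $a(u)+(t+i)v(u)$ and $a(-u)+(-t+i)v(-u)$, respectively.

Take such a pair with $t=0$ and $B\subset\Omega$ small. By (5.2) and (3.4), $\Phi_C=f/2$, so $P(\partial)\Phi$ has boundary value zero. The edge-of-the-wedge theorem, with $F_-=0$, shows that $P(\partial)\Phi$ vanishes on an open subset of $W_0$. Hence it vanishes on all of $W_0$.

By Lemma 5.1(i), every point of $\mathbb R^n$ has the form $e(u,t)$. So (3.4) gives $P(\partial)f=0$ on $\mathbb R^n$. Thus $P(i\xi)\hat f(\xi)=0$, and $f=0$ because $\hat f$ is continuous.

*Part (c).* Regard

$$Rf(\theta,s)=\int_{\mathbb R} f(s\omega+t\omega^\perp)\,dt$$

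as a distribution on the cylinder $Z=(\mathbb R/2\pi\mathbb Z)\times\mathbb R$. Its support $S$ is compact. We use two facts about the analytic wave front set from [7, Section 8.5].

First, $Rf$ is obtained by pulling back $f$ under an analytic submersion and then integrating in $t$ over a compact set. By the rules for these two operations, every covector of $\mathrm{WF}_A(Rf)$ over $(\theta,s)$ is a nonzero multiple of $ds-t\,dt_\theta$, where $dt_\theta$ denotes $d\theta$ and $f$ is not analytic at $s\omega+t\omega^\perp$. By (a), therefore,

$$(\theta,s;\ ds-t\,d\theta)\notin\mathrm{WF}_A(Rf)\quad\text{whenever }s\omega+t\omega^\perp\in\Omega. \tag{5.3}$$

Second, we use the microlocal Holmgren theorem [7, Theorems 8.5.6 and 8.5.6′]. If $\tau$ is smooth and real, and $\tau|_S$ has a local extremum at a point where $d\tau\ne0$, then $\pm d\tau\in\mathrm{WF}_A(Rf)$ at that point.

Suppose some line $\ell_0\in S$ meets $\Omega$. Choose an open convex polygon $\Omega'$ with closure in $\Omega$ that contains $a(S^1)$ and meets $\ell_0$. Take $0\le\varphi\in C_c^\infty(\Omega)$ with $\{\varphi>0\}=\Omega'$ and $\int\varphi=1$, and put

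$$\tau(\theta,s)=\int_{x\cdot\omega<s}\varphi(x)\,dx .$$

This function is smooth, and $0<\tau<1$ exactly on the lines that meet $\Omega'$. On such a line $R\varphi>0$ and

$$d\tau=R\varphi(\theta,s)\,(ds-\bar t\,d\theta),$$

where $s\omega+\bar t\omega^\perp$ is the center of mass of $\varphi$ on the line. This point lies in $\Omega'$ by convexity. By (5.3) and Holmgren's theorem, $\tau|_S$ has no local extremum with value in $(0,1)$.

Orient the lines of the sweep by $\omega^\perp=v(u)$. They form a closed curve $\Gamma\subset\{0<\tau<1\}$ that is disjoint from $S$. It winds around $Z$ an odd number of times, so it separates the two ends of $Z$. The connected sets $\{\tau=0\}$ and $\{\tau=1\}$ therefore lie in different components of $Z\setminus\Gamma$.

The component $O$ containing $\ell_0$ misses at least one of these two sets, say $\{\tau=1\}$. The set $S\cap O$ is compact, because $\partial O\subset\Gamma$. The maximum of $\tau$ on $S\cap O$ is a local maximum of $\tau|_S$, and its value lies in $[\tau(\ell_0),1)$. This is a contradiction. If $O$ misses $\{\tau=0\}$, use the minimum instead. Hence no line of $S$ meets $\Omega$. $\square$

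## 6. CONCLUSIONS

For an integrable function that is piecewise constant in an open convex region, uniqueness holds as soon as the data cover a neighborhood of one sweep through that region. For compactly supported functions in the plane, Theorem 2.5 identifies the single-interval scans that suffice, and Corollary 2.6 settles the piecewise analytic case.

These are uniqueness statements for exact data on an open set of lines, and we give no stability estimate. Part (c) of Theorem 2.3 and the two exact criteria are proved only in dimension two.
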